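\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Risk of Generative Distribution Prediction: A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative Distribution Prediction (GDP) forms a point prediction by minimizing a loss over $m$ synthetic responses. The main theorem of Tian and Shen bounds its excess risk by a Wasserstein generation error plus a sampling error of order $m^{-1/2}\log m$. We give a short, self-contained proof that uses no concentration inequality, covering number, or supremum of an empirical process. It redraws one response at a time and lets a Gaussian vector choose between the two resulting predictions. The theorem is false as printed, because its statement omits two conditions used in its proof: Lipschitz continuity in the response, and a sufficiently large $m$. We show that neither can be dropped, and with them restored we obtain the theorem with its original constants. Our bound also removes the logarithm and the variance assumption, and in that form it holds for every $m$.
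\end{abstract}

\section{Introduction}

A conditional generator can serve many prediction tasks at once: one samples responses from it and minimizes whichever loss the task requires. Tian and Shen \cite{tian} call this procedure \textit{Generative Distribution Prediction} (GDP). Their Theorem~1 states that its excess risk is controlled by the Wasserstein error of the generator and by a term that vanishes as the synthetic sample grows. Related decompositions appear in minimum Bayes risk decoding with inner-product utilities \cite{ichihara}, and in convex contextual optimization with the generator's error measured in total variation \cite{hong}.

The difficulty lies in the sampling term, since the prediction depends on the sample that evaluates it. The proof in \cite{tian} transfers a variance condition to the synthetic distribution, divides the parameter space into shells, applies a bracketing-entropy inequality \cite{shen} on each shell, and integrates the resulting tail bound.

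Two shorter routes follow from standard results. The first covers the parameter space by a grid, applies Hoeffding's inequality and a union bound, and tunes the mesh \cite{shapiro,shalev}; it loses a factor $\sqrt{\log m}$. The second passes to a supremum over the parameter space, symmetrizes it with random signs, and applies Maurer's vector-contraction inequality \cite{maurer}, which is in turn proved by an induction with approximate maximizers. This is the closest earlier work. Its Gaussian version gives the same numerical bound as our Lemma~\ref{lem}, so we claim novelty only for the proof of that lemma.

All three routes establish uniform convergence. We work with the prediction itself, through a single chain of identities. The sampling bound then needs only two inequalities, and these are the two hypotheses: the loss is Lipschitz and the parameter is bounded.

Several ingredients are borrowed. Redrawing one observation is the basic device of stability analysis \cite{bousquet}, and it is combined with a Lipschitz loss in \cite{rodriguez}. From Maurer \cite{maurer}, who builds on Meir and Zhang \cite{meir}, we take the treatment of one summand at a time and the representation of a norm as a Gaussian average. Coupling an index of prescribed law to a Gaussian process goes back to Fernique \cite{fernique}; see also \cite{liu}. What we add is a selection rule that preserves the conditional law of the prediction, which makes suprema unnecessary.

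This article makes two contributions:
\begin{enumerate}
\item \textbf{A direct proof of a stronger bound:} We bound the sampling error by an explicit multiple of $m^{-1/2}$ for every $m$, without a variance condition. Beyond conditioning, the proof needs only the mean absolute value of a normal variable.
\item \textbf{The scope of the original statement:} We give two counterexamples to Theorem~1 of \cite{tian} as printed. We recover it, with its constants, under the conditions on which its proof relies.
\end{enumerate}

Section~\ref{sec:gdp} describes GDP and states the risk bound. Section~\ref{sec:examples} presents the counterexamples and an application to quantile regression, and Section~\ref{sec:discussion} concludes. Appendix~\ref{sec:proofs} contains the proofs, which invoke none of the results cited above.

\section{Generative distribution prediction}
\label{sec:gdp}

\subsection{Prediction from synthetic data}

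Given a predictor value $x$, let $P$ be the conditional distribution of the response $Y$, which takes values in a subset $\mathcal Y$ of a Euclidean space. Let $\Theta\subset\mathbb R^d$ be a Borel parameter space and $\ell:\Theta\times\mathcal Y\to\mathbb R$ a measurable loss. The target $\theta_0\in\Theta$ minimizes the risk under $P$. We suppress $x$ in the notation, and all constants are uniform in $x$.

\textbf{Step 1: Fitting the generator.} A training sample of size $n$ yields an estimate $\hat P$ of $P$, again a distribution on $\mathcal Y$. The fitting method is arbitrary.

\textbf{Step 2: Minimizing the synthetic loss.} Given $x$ and the fitted generator, draw $Y_1,\ldots,Y_m$ independently from $\hat P$. The prediction is a measurable choice of
\begin{equation}
\label{erm}
\hat\theta\in\argmin_{\theta\in\Theta}\ m^{-1}\sum_{k=1}^m\ell(\theta,Y_k).
\end{equation}
As in \cite{tian}, the minimizers $\theta_0$ and $\hat\theta$ are taken to exist.

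\subsection{Theory: GDP's excess risk}

Write $f(\theta,y)=\ell(\theta,y)-\ell(\theta_0,y)$ for the excess loss. The true and synthetic excess risks are
\[
R(\theta_0,\theta)=\int f(\theta,y)\,dP(y),\qquad
\tilde R(\theta_0,\theta)=\int f(\theta,y)\,d\hat P(y).
\]
The Wasserstein-1 distance is $W(\hat P,P)=\inf_\gamma\int\|y-y'\|\,d\gamma(y,y')$, where $\gamma$ ranges over couplings of $P$ and $\hat P$, and $\|\cdot\|$ is the Euclidean norm. The following two assumptions are those of \cite{tian}.

\begin{assumption}[Lipschitz loss and bounded parameter]
\label{A1}
There are $\beta,c_b>0$ such that $\Theta\subset[-c_b,c_b]^d$ and $|\ell(\theta,y)-\ell(\theta',y)|\le\beta\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$ and $y\in\mathcal Y$.
\end{assumption}

\begin{assumption}[Variance condition]
\label{A2}
There is $c_v>0$ such that $\Var_P f(\theta,Y)\le c_vR(\theta_0,\theta)$ for all $\theta\in\Theta$.
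\end{assumption}

Under these assumptions, Theorem~1 of \cite{tian} asserts that
\begin{equation}
\label{original}
\E R(\theta_0,\hat\theta)\le c_1\E W(\hat P,P)+c_2m^{-1/2}\log m,
\end{equation}
with $c_1=1+\beta$ and $c_2=2^{15}c_v^{1/2}/d$. Its proof uses two further conditions. First, it derives the value of $c_2$ only for sufficiently large $m$. Second, it begins by deducing $|R-\tilde R|\le\beta W(\hat P,P)$ from Kantorovich--Rubinstein duality. That deduction needs Lipschitz continuity in $y$, whereas Assumption~\ref{A1} concerns $\theta$. The condition needed is the following one, with $L=\beta$.

\begin{assumption}[Lipschitz in the response]
\label{A3}
There is $L>0$ such that $|f(\theta,y)-f(\theta,y')|\le L\|y-y'\|$ for all $\theta\in\Theta$ and $y,y'\in\mathcal Y$.
\end{assumption}

\begin{theorem}[GDP's excess risk]
\label{thm}
Under Assumption~\ref{A1}, for every $m\ge1$,
\begin{equation}
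\label{synthetic}
\E\tilde R(\theta_0,\hat\theta)\le 2\beta c_bd\,m^{-1/2}.
\end{equation}
If Assumption~\ref{A3} also holds, then for every $m\ge1$,
\begin{equation}
\label{main}
\E R(\theta_0,\hat\theta)\le
\underbrace{L\,\E W(\hat P,P)}_{\text{Generation error}}
+\underbrace{2\beta c_bd\,m^{-1/2}}_{\text{Sampling error}}.
\end{equation}
In particular, suppose that $L\le1+\beta$. Then \eqref{original} holds, with the stated $c_1$ and $c_2$, whenever $\log m\ge2\beta c_bd/c_2$. If also $\E W(\hat P,P)\le\gamma_n$, then $\E R(\theta_0,\hat\theta)\le c_1\gamma_n+c_2m^{-1/2}\log m$ for these $m$, and $\limsup_{m\to\infty}\E R(\theta_0,\hat\theta)\le c_1\gamma_n$.
\end{theorem}

\noindent\textbf{Relation to the original theorem.}
Assumption~\ref{A2} is not used. Assumption~\ref{A3} enters only through the inequality $R\le\tilde R+LW(\hat P,P)$, so our proof covers every instance in which the opening step of the proof in \cite{tian} is valid. Since $3\log2>2$, for $L\le1+\beta$ we also obtain \eqref{original} for all $m\ge2$ if $c_2$ is replaced by $3\beta c_bd$.

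\medskip
\noindent\textbf{Standard losses.}
The condition $L\le1+\beta$ accommodates the three losses that motivate the theorem in \cite{tian}. For the absolute loss $\|\theta-y\|$, one may take $\beta=1$ and $L=2$. The same values apply to the hinge loss with $|\theta|\le1$ and $y=\pm1$. For the squared loss, with $\Theta\cup\mathcal Y$ of diameter $\Delta$, one may take $L=\beta=2\Delta$.

\section{Examples}
\label{sec:examples}

The first two examples show that \eqref{original} can fail if either restored condition is omitted. In both, $\Theta=[0,1]$ and $d=c_b=1$.

\subsection{Necessity of regularity in the response}

Fix $\beta,L>0$ and $a\in(\beta/L,2\beta/L]$. On $\mathcal Y=[0,2\beta/L]$, let
\[
\ell(\theta,y)=\theta(\beta-Ly),\qquad P=\delta_0,\qquad\hat P=\delta_a.
\]
Then $\theta_0=0$, and Assumptions~\ref{A1}--\ref{A3} hold with any $c_v>0$. Since $\beta-La<0$, we have $\hat\theta=1$ for every $m$. Thus $R(\theta_0,\hat\theta)=\beta$, while $W(\hat P,P)=a$.

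For $\beta=1$, $L=4$ and $a=1/3$, letting $m\to\infty$ in \eqref{original} would give $1\le2/3$. In general, $R/W\to L$ as $a\downarrow\beta/L$. Hence the coefficient $L$ in \eqref{main} cannot be lowered, and the range $L\le1+\beta$ in Theorem~\ref{thm} cannot be enlarged. As $L$ is arbitrary, no choice of $c_1$ depending only on $(\beta,c_b,c_v,d)$ repairs the printed statement.

\subsection{Necessity of a large synthetic sample}

Let $\mathcal Y=\{-1,1\}$ and $\ell(\theta,y)=\beta\theta y$, and let $\hat P=P$ put mass $3/4$ at $1$. Then $\theta_0=0$, $R(\theta_0,\theta)=\beta\theta/2$, and $\Var_Pf(\theta,Y)=3\beta^2\theta^2/4$. Assumptions~\ref{A1}--\ref{A3} hold with $c_v=3\beta/2$ and $L=\beta$.

With probability $4^{-m}$ all synthetic responses equal $-1$, in which case $\hat\theta=1$. Therefore \eqref{original} would imply
\[
4^{-m}\beta/2\le2^{15}(3\beta/2)^{1/2}m^{-1/2}\log m.
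\]
For each fixed $m$, this fails when $\beta$ is large. The printed $c_2$ thus requires a threshold on $m$ that depends on the constants of the problem.

\subsection{Application to quantile regression}

Theorem~\ref{thm} turns the limiting statement in Corollary~1 of \cite{tian} into a bound for every $m$, with a smaller coefficient on the generation error.

\begin{corollary}[Quantile prediction]
\label{cor}
Let $0<\alpha<1$, and let $\ell(\theta,y)=\alpha(y-\theta)+(\theta-y)_+$ be the pinball loss. Suppose that $\Theta\subset[-c_b,c_b]$ is an interval containing the $\alpha$-quantile $\theta_0$ of $P$, and that $P$ has a density that is at least $c_l>0$ on $\Theta$. Then, for every $m\ge1$,
\[
\frac{c_l}{2}\E(\hat\theta-\theta_0)^2\le\E R(\theta_0,\hat\theta)
\le\E W(\hat P,P)+2\max(\alpha,1-\alpha)\,c_b\,m^{-1/2}.
\]
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The two terms in the risk bound come from different properties of the loss. Regularity in the response controls the generation error, and regularity in the parameter controls the sampling error.

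Lemma~\ref{lem} applies to any statistic of the synthetic sample, so exact minimization is inessential. If the average synthetic loss of a prediction exceeds that of $\theta_0$ by at most $\eta$, then \eqref{main} holds with $\E\eta$ added. Our argument bounds the expected risk, as does the original theorem. We do not pursue tail bounds, or the faster rates that Assumption~\ref{A2} may permit.

\section*{Appendix}
\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm}]
Condition on $x$ and the fitted generator. By Assumption~\ref{A1}, $f$ is $\beta$-Lipschitz in $\theta$ and $|f|\le2\beta c_b\sqrt d$. By \eqref{erm}, $\sum_kf(\hat\theta,Y_k)\le0$. Lemma~\ref{lem} below, with $Q=\hat P$ and $T_0=\hat\theta$, therefore gives \eqref{synthetic} conditionally, and hence unconditionally.

Under Assumption~\ref{A3}, for every $\theta\in\Theta$ and every coupling $\gamma$ of $P$ and $\hat P$,
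\[
R(\theta_0,\theta)-\tilde R(\theta_0,\theta)
=\int\{f(\theta,y)-f(\theta,y')\}\,d\gamma
\le L\int\|y-y'\|\,d\gamma.
\]
Thus $R(\theta_0,\hat\theta)\le\tilde R(\theta_0,\hat\theta)+LW(\hat P,P)$, and taking expectations gives \eqref{main}. The remaining claims follow from $L\le c_1$ and $2\beta c_bd\le c_2\log m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $f(\theta,y)=\int_{\theta_0}^{\theta}(\mathbf 1\{y\le u\}-\alpha)\,du$, so Assumption~\ref{A1} holds with $\beta=\max(\alpha,1-\alpha)$. Replacing $y$ by $y'$ changes the integrand by one on an interval of length $|y-y'|$ and nowhere else, so Assumption~\ref{A3} holds with $L=1$. The upper bound is now \eqref{main}. The lower bound follows from
\[
R(\theta_0,\theta)=\int_{\theta_0}^{\theta}\{P(Y\le u)-P(Y\le\theta_0)\}\,du
\ge\frac{c_l}{2}(\theta-\theta_0)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Sampling error of a statistic]
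\label{lem}
Let $\Theta\subset[-c_b,c_b]^d$, and let $f:\Theta\times\mathcal Y\to\mathbb R$ be bounded, measurable and $\beta$-Lipschitz in its first argument. Let $Y_1,\ldots,Y_m$ be independent with law $Q$, and put $F(\theta)=\int f(\theta,y)\,dQ(y)$. Then every $\Theta$-valued statistic $T_0=T_0(Y_1,\ldots,Y_m)$ satisfies
\[
\sum_{k=1}^m\E\bigl[F(T_0)-f(T_0,Y_k)\bigr]\le2\beta c_bd\sqrt m.
\]
\end{lemma}

\begin{proof}
Draw $Y_k'\sim Q$ and $G_k\sim N(0,2\pi\beta^2I_d)$ for $k=1,\ldots,m$, independently of each other and of the sample. The variance is chosen so that $\E|\ip{G_k}{v}|=2\beta\|v\|$. Since $\max(a,b)=(a+b+|a-b|)/2$, for fixed $t,t'\in\mathbb R^d$ we have
\begin{equation}
\label{gauss}
\E\max\{\ip{G_k}{t},\ip{G_k}{t'}\}=\beta\|t-t'\|.
\end{equation}

Define $T_1,\ldots,T_m$ in rounds. In round $k$, let $T_{k-1}'$ be $T_{k-1}$ recomputed from the start with $Y_k'$ in place of $Y_k$. Let $T_k$ be whichever of $T_{k-1}$ and $T_{k-1}'$ has the larger inner product with $G_k$, keeping $T_{k-1}$ in a tie. Note that $Y_k'$ and $G_k$ are not used before round $k$.

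Condition on all triples $(Y_j,Y_j',G_j)$ with $j\ne k$. The two candidates in round $k$ are then the same function of $Y_k$ and of $Y_k'$, so they have the same law. The pair is independent of $G_k$, so given any two distinct values of the candidates, each is selected with probability $1/2$. Hence $T_k$ has the same conditional law as $T_{k-1}$, and
\begin{equation}
\label{fair}
(T_k,Y_j,G_j)\ \text{has the same law as}\ (T_{k-1},Y_j,G_j)\qquad(j\ne k).
\end{equation}

Moreover, $T_{k-1}'$ has the law of $T_{k-1}$ and is independent of $Y_k$, so $\E F(T_{k-1})=\E f(T_{k-1}',Y_k)$. Therefore
\begin{align*}
\E[F(T_0)-f(T_0,Y_k)]
&=\E[F(T_{k-1})-f(T_{k-1},Y_k)]&&\text{by \eqref{fair}, rounds $<k$}\\
&=\E[f(T_{k-1}',Y_k)-f(T_{k-1},Y_k)]\\
&\le\beta\E\|T_{k-1}'-T_{k-1}\|\\
&=\E\ip{G_k}{T_k}&&\text{by \eqref{gauss}}\\
&=\E\ip{G_k}{T_m}&&\text{by \eqref{fair}, rounds $>k$.}
\end{align*}
Sum over $k$. Since $T_m\in[-c_b,c_b]^d$ and $\sum_kG_k$ has the law of $\sqrt m\,G_1$, the total is at most
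\[
\E\Bigl\langle\sum_{k=1}^mG_k,\,T_m\Bigr\rangle
\le c_b\sqrt m\,\E\|G_1\|_1=2\beta c_bd\sqrt m.\qedhere
\]
\end{proof}

\end{document}
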